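# A Short Proof of Adaptive Generalization for Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Gatmiry, Jegelka and Kelner (2022) concerns a three-layer ReLU network in a regime where the two trained layers interact. It says that projected noisy SGD finds, in polynomially many steps, a network whose risk is controlled by the best kernel in a family. We give a short, self-contained proof for the same network, algorithm and complexity measure. We couple the algorithm with a rotation-invariant process whose first layer is exactly linear, and analyze that process with one rank-one perturbation. The logarithmic factor in the bound improves from $\log^3 n+\log(1/\lambda_0)$ to $\log n$, and the number of steps no longer depends on the least kernel eigenvalue $\lambda_0$.

## 1 Introduction

Wide neural networks are best understood when they behave like their linearization at initialization. Training is then regression with the Neural Tangent Kernel (NTK) (Jacot et al., 2018), and the test error is governed by the NTK norm of the labels (Arora et al., 2019). Allen-Zhu et al. (2019) went beyond this picture with three-layer networks whose layers interact. Building on their work, Gatmiry et al. (2022), henceforth GJK, obtained a data-dependent bound that optimizes over a family of kernels.

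The proof of GJK is the only one we know, and it has 46 lemmas. It constructs target weights for both layers, randomizes their signs, and bounds the resulting cross terms. It then refines the saddle-point analysis of Ge et al. (2015) to keep the iterates bounded, and computes the Rademacher complexity of a class of networks. *How much of this does the theorem need?*

A second question concerns test points. The algorithm keeps the second-layer update orthogonal to the large initial features of the training inputs, and GJK's class of networks is defined through this constraint. The constraint says nothing about a fresh input, and we did not find a bound for the resulting term in their proof. *Why is that term small?*

We answer both questions with a proof in nine short lemmas.

- One coupling removes the first layer from the analysis. The process that remains is rotation invariant, which also controls fresh inputs.
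- We construct no target network. A dual inequality and a rank-one direction give negative curvature, and the iterates of the remaining process stay bounded deterministically.
- Generalization reduces to linear regression with fixed features. Beyond textbook probability, the only result we import is a matrix Bernstein inequality.

**Further related work.** Several ingredients are adapted from earlier work. Counting ReLU sign changes is standard (Li & Liang, 2018; Du et al., 2019). The bilinear description of the network is GJK's; see also Bai & Lee (2020). Perturbing a factorization along an unused coordinate comes from low-rank optimization (Burer & Monteiro, 2005; Bach et al., 2008), and Ciliberto et al. (2017) give the closest form. Our convergence lemma is a variant of the theorem of Ge et al. (2015). Its proof combines localization, as in Jin et al. (2021), with discounting along an unstable direction, as in Brandière & Duflo (1996). Abbe & Sandon (2020) compare noisy gradient trajectories in total variation, and Ng (2004) exploits rotation invariance, both for lower bounds. Covariance comparisons like Lemma 9 are standard in kernel regression (Rudi et al., 2015).

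## 2 Setup and the two kernels

The samples $(x_i,y_i)_{i\le n}$, $n\ge2$, are i.i.d., with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $|y_i|\le B$. Write $R_n$ and $R$ for the empirical and population squared loss. With $\sigma$ the ReLU, the network is
$$f_{W,V}(x)=\Gamma\big((V^{(0)}+V)\phi_W(x)\big),\qquad \Gamma(z)=\frac{a^T\sigma(z)}{\sqrt{m_2}},\qquad \phi_W(x)=\frac{W^s\sigma((W^{(0)}+W)x)}{\sqrt{m_1}}.$$
Here $a\in\mathbb R^{m_2}$ and $W^s\in\mathbb R^{m_3\times m_1}$ consist of independent random signs. The entries of $W^{(0)}\in\mathbb R^{m_1\times d}$ and $V^{(0)}\in\mathbb R^{m_2\times m_3}$ are independent $\mathcal N(0,\kappa_1^2)$ and $\mathcal N(0,\kappa_2^2)$ variables, respectively. Only $W$ and $V$ are trained. We write $\phi^{(0)}=\phi_0$ and take $\sigma'=\mathbf 1_{[0,\infty)}$. Unmarked norms are Euclidean or Frobenius.

For a standard Gaussian vector $w$ and unit vectors with $\langle x,x'\rangle=t$, let
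$$F_2(t)=\mathbb E\,\sigma'(w^Tx)\sigma'(w^Tx')=\tfrac14+\tfrac{\arcsin t}{2\pi},\qquad F_3(t)=\mathbb E\,\sigma(w^Tx)\sigma(w^Tx').$$
The two kernels are $H^\infty(x,x')=tF_2(t)$ and $K^\infty(x,x')=F_2(2F_3(t))$. The same symbols denote their Gram matrices on the sample. GJK assume that both matrices have least eigenvalue at least $\lambda_0>0$. We only need $H^\infty$ to be invertible, so that the following definition makes sense.

## 3 The complexity measure and generalization

For $f^*\in\mathbb R^n$ and $G\succ0$, with $\odot$ the entrywise product, define
$$\zeta(f^*,G)=f^{*T}(G\odot K^\infty)^{-1}f^*\cdot\operatorname{tr}\big((H^\infty)^{-1}G\big),\qquad \Im=\inf_{f^*,G}\big\{2nR_n(f^*)+\varpi\,\zeta(f^*,G)\big\}.$$

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every $\varpi\ge C\log n$. Run PSGD with the parameters of Section 4. With probability at least $0.99$ over the sample, the initialization and the noise, it stops within $T$ iterations at a network satisfying*
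$$R(f_{W,V})\le\frac{\Im}{n}+\frac{B^2\varpi}{n}.$$
*The widths and $T$ can be taken to be $\mathrm{poly}(n,B\vee1/B)$.*

Taking $\varpi$ of order $\log^3n+\log(1/\lambda_0)$ gives Theorem 1 of GJK. As in their paper, the factor $2$ in $\Im$ can be replaced by any constant above $1$, and the minimizing pair need not be known (Appendix A.1).

## 4 Algorithm: projected stochastic gradient descent

Let $\Pi$ be the orthogonal projection of $\mathbb R^{m_3}$ onto $\{\phi^{(0)}(x_1),\dots,\phi^{(0)}(x_n)\}^\perp$, and let
$$L_1(W,V)=R_n(f_{W,V})+\psi_1\|W\|^2+\psi_2\|V\|^2.$$

**Algorithm 1 (PSGD, from GJK).** Start at $W=0$, $V=0$. While $L_1(W,V)>\Delta+2\nu$:

1. Draw $i$ uniformly from $[n]$. For $k=1,2$, draw $\tilde W^k$ and $\tilde V^k$ with independent $\mathcal N(0,\beta_1^2/m_1)$ and $\mathcal N(0,\beta_2^2/m_2)$ entries. Draw $\Xi_1,\Xi_2$ uniformly from the unit spheres of the two weight spaces.
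2. Set $r=2(f_{W+\tilde W^1,V+\tilde V^1}(x_i)-y_i)$ and $\tilde f=f_{W+\tilde W^2,V+\tilde V^2}(x_i)$.
3. Update
$$W\leftarrow W-\eta\big(r\nabla_W\tilde f+2\psi_1W+\Xi_1/\sqrt{m_1}\big),\qquad V\leftarrow V-\eta\big(r\nabla_V\tilde f+2\psi_2V+\Xi_2\big)\Pi.$$

**Parameters.** Take $(f^*,G)$ within $B^2$ of the infimum $\Im$. Put $\Delta=R_n(f^*)$, $\bar\zeta=\max\{\zeta(f^*,G),B^2\}$ and $\epsilon=1/4$. Following Theorem 3 and Appendix A.2 of GJK, set
$$\nu=\max\{\epsilon\Delta,B^2/n\},\qquad\psi_1=\nu/4,\qquad\psi_2=\nu/(4\bar\zeta).\tag{1}$$

Let $\mu=\kappa_2\sqrt{m_2}$ and $\rho=\kappa_1\sqrt{m_3}$. Write $X\ll Y$ for $X^c\le Y$, where $c$ is a large absolute constant. We allow any choice, fixed before sampling, with
$$\max\{n,B,1/B\}\ll\mu\ll\rho\ll m_3\ll m_2\ll1/\eta\ll m_1,\qquad 1/\eta\le e^\mu,\tag{2}$$
$$\beta_1\le m_1^{-1/4},\qquad1/\mu\le\beta_2\rho\le1/12,\qquad T=\lceil\eta^{-2}\rceil.$$
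Equality along the chain, up to rounding, gives a polynomial choice.

These choices satisfy the relations in Appendix A.3 of GJK. They include the smoothing levels $\beta_1=m_3^{3/2}/(\kappa_1\sqrt{m_1})$ and $\beta_2=\rho^{-1}\mu^{-2/3}$ given there. GJK's statement leaves the polynomials unspecified. Their proof chooses $\eta$ last, whereas ours chooses $m_1$ last.

## 5 High level idea of the proof

**Removing the first layer.** The second layer adds noise to everything it computes. A very small change in its input therefore barely changes the law of its response. This lets us replace the first layer by its NTK limit $\phi^{(0)}(x)+Uh(x)$, where $h$ is a feature map of $H^\infty$. The errors are total variation distances, so they add over time instead of compounding.

**Optimization.** On the sample, the reduced network is close to a bilinear model $\langle g(x),VUh(x)\rangle$, where the features $g$ have kernel close to $K^\infty$. At a nearly stationary point with large loss, the gradient with respect to the product $VU$ has a large singular value. Passing its singular vectors through an unused direction of $\mathbb R^{m_3}$ gives negative curvature, and noisy SGD does not remain at such points.

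**Generalization.** The law of $V$ is invariant under rotations of the range of $\Pi$. Hence $V\phi^{(0)}(x)$ is small at a fresh input, although $\phi^{(0)}(x)$ is large. The bilinear model is thus accurate on the population too, and it is linear in $VU$.

# A Appendix

## A.1 Core result and the parameter search

**Theorem 2** *Fix $\epsilon\in(0,1]$. Let $\Delta\in[0,2B^2]$ and $\bar\zeta\in[B^2,3nB^2]$ be any functions of the sample, and choose the other parameters as in Section 4. Outside an event of probability $0.001$ that does not depend on $(\Delta,\bar\zeta)$, and a further event of probability $O(1/\mu)$, the following hold.*

*(a) If some $(f^*,G)$ has $R_n(f^*)\le\Delta$ and $\zeta(f^*,G)\le\bar\zeta$, then PSGD stops within $T$ steps.*

*(b) If PSGD stops within $T$ steps, then $R(f_{W,V})\le(1+\epsilon)(1+2\epsilon)\Delta+C_\epsilon\bar\zeta\log(n)/n$, where $C_\epsilon$ depends only on $\epsilon$.*

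**Proof of Theorem 1.** The candidate $f^*=0$ gives $\Im\le2nB^2$, so the values $\Delta,\bar\zeta$ of Section 4 lie in the required ranges. They satisfy
$$R_n(f^*)\le\Delta\le R_n(f^*)+B^2/n,\qquad\zeta(f^*,G)\le\bar\zeta\le\zeta(f^*,G)+B^2.\tag{3}$$
For $\epsilon=1/4$ we have $(1+\epsilon)(1+2\epsilon)<2$. With $C=C_{1/4}+5$, Theorem 2 gives
$$nR(f_{W,V})\le2n\Delta+C_{1/4}\bar\zeta\log n\le\Im+3B^2+C_{1/4}B^2\log n\le\Im+\varpi B^2.\qquad\square$$

If $(f^*,G)$ is unknown, let $\Delta$ range over the multiples of $B^2/n$ and $\bar\zeta$ over the multiples of $B^2$ in their ranges. Run these $O(n^2)$ settings from one initialization, for $T$ steps each. Among the runs that stop, return the one with the smallest bound in (b). Some setting satisfies (3), so the same conclusion holds, with failure probability $0.001+O(n^2/\mu)$.

The rest of the appendix proves Theorem 2.

## A.2 Conventions and the initialization

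Except in Lemma 9 and its application, we condition on the sample. By (1) and (2), each of $n,B^2,\nu,\bar\zeta,\psi_1,\psi_2$ lies in $[10/\mu,\mu/10]$.

The constants and exponents in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute, and in particular independent of $c$. A quantity is *negligible* if it is at most $\mathrm{poly}(\mu)\rho^{-\alpha}$ for an absolute $\alpha>0$. We write $X\approx Y$ if $\|X-Y\|$ is negligible. Negligible quantities remain so under square roots and multiplication by $\mathrm{poly}(\mu)$. For large $c$, they lie below each of the finitely many thresholds $1/\mathrm{poly}(\mu)$ that we use.

"With high probability" (w.h.p.) means with failure probability $O(1/\mu)$. By Markov's inequality, a nonnegative variable with negligible mean is negligible w.h.p.

One estimate handles the ReLUs of both layers. For $z\in\mathbb R^m$, put
$$\omega(z)=\sup_\delta\frac{\|\sigma'(z+\delta)-\sigma'(z)\|}{\sqrt m\,(1+\|\delta\|)}\le1.$$

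**Lemma 1** *If $z\sim\mathcal N(0,s^2I/m)$, then $\mathbb E\,\omega(z)^2\le2s^{-2/3}$.*

**Proof.** Let $\tau=s^{1/3}/\sqrt m$. A sign change at coordinate $j$ requires $|z_j|\le\tau$ or $|\delta_j|>\tau$. The first holds for an expected fraction at most $s^{-2/3}$ of the coordinates. The second holds for a fraction at most $\|\delta\|^2s^{-2/3}$. $\square$

Let $z(x)=V^{(0)}\phi^{(0)}(x)$ and $g(x)=\nabla\Gamma(z(x))$. Let $h(x)$ be the feature map of $H^\infty$ into its RKHS. Both $g(x)$ and $h(x)$ have norm at most $1$, and a subscript $i$ denotes evaluation at $x_i$. Let
$$J_xW=m_1^{-1/2}W^s\operatorname{diag}(\sigma'(W^{(0)}x))Wx$$
be the Jacobian of $W\mapsto\phi_W(x)$ at $0$. The errors of the two layers are measured by
$$E_1(x)=\omega(W^{(0)}x)+\sum_i\|J_xJ_{x_i}^*-H^\infty(x,x_i)I\|,\qquad E_2(x)=\omega(z(x))+|\Gamma(z(x))|+\|V^{(0)T}g(x)\|.$$
For $\|\delta\|\le\mathrm{poly}(\mu)$, the definition of $\omega$ and integration along a segment give
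$$\|\nabla\Gamma(z(x)+\delta)-g(x)\|+|\Gamma(z(x)+\delta)-\langle g(x),\delta\rangle|\le\mathrm{poly}(\mu)E_2(x).\tag{4}$$
To treat training and test inputs together, let $\mathcal P$ be the input distribution plus a unit mass at each $x_i$.

**Lemma 2** *W.h.p. the initialization satisfies:*

*(a) $\rho/2\le\|\phi_i^{(0)}\|\le\rho$ and $\langle g_i,g_j\rangle\approx K^\infty_{ij}$ for all $i,j$;*

*(b) $\|V^{(0)}e\|\le m_2^{1/4}\|V^{(0)}e\|_4\le2\mu$ for all unit vectors $e$;*

*(c) $\|E_1\|_{L^2(\mathcal P)}\le m_1^{-1/8}$ and $\|E_2\|_{L^2(\mathcal P)}\approx0$.*

**Proof.** (a) Averaging over $W^s$ and then $W^{(0)}$ shows that $\langle\phi^{(0)}(x),\phi^{(0)}(x')\rangle/\rho^2$ has mean $F_3(\langle x,x'\rangle)$ and variance $O(1/m_3+1/m_1)$. Also $F_3(1)=1/2$. Given the first layer, $\langle g_i,g_j\rangle$ is an average of $m_2$ independent indicators with mean $F_2(\cos\angle(\phi_i^{(0)},\phi_j^{(0)}))$. Apply Chebyshev's inequality and the $\frac12$-Hölder continuity of $F_2$.

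(b) The first inequality is Hölder's. Let $\gamma_j$ be the rows of $V^{(0)}/\kappa_2$. The tensor $m_2^{-1}\sum_j\gamma_j^{\otimes4}$ has mean squared distance $O(m_3^4/m_2)$ from its expectation. So w.h.p. $m_2^{-1}\sum_j\langle\gamma_j,e\rangle^4\le4$ for all unit $e$.

(c) Fix $x$. The matrix $J_xJ_{x_i}^*$ is an average of $m_1$ independent matrices of norm at most $m_3$ and mean $H^\infty(x,x_i)I$. Together with Lemma 1, this gives $\mathbb EE_1(x)^2\le\mathrm{poly}(m_3)m_1^{-1/3}$.

Lemma 1 and the variance bound in (a) give $\mathbb E\,\omega(z(x))^2\le2(\mu\rho/2)^{-2/3}+O(1/m_3)$. Averaging first over the signs $a$ gives $\mathbb E\,\Gamma(z(x))^2\le\kappa_2^2\rho^2$ and $\mathbb E\|V^{(0)T}g(x)\|^2\le\kappa_2^2m_3$. All three bounds are negligible. Integrate over $\mathcal P$ and apply Markov's inequality. $\square$

In Lemmas 3–5 and 7 we fix an initialization with these properties.

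## A.3 The reduced process

Consider pairs $\theta=(U,V)$, where $V=V\Pi$ and $U$ is a linear map from the RKHS to $\mathbb R^{m_3}$ that vanishes on $\{h_1,\dots,h_n\}^\perp$. They form a finite-dimensional Euclidean space, in which all derivatives in $\theta$ are taken. Write $Q=V^{(0)}+V$ and $\phi_i=\phi_i^{(0)}+Uh_i$, and define
$$\hat f_i(\theta,\tilde V)=\Gamma((Q+\tilde V)\phi_i),\qquad\bar f_i(\theta)=\mathbb E\hat f_i(\theta,\tilde V),\qquad b_\theta(x)=\langle g(x),VUh(x)\rangle,$$
$$\Omega(\theta)=\psi_1\|U\|^2+\psi_2\|V\|^2,\qquad L(\theta)=\frac1n\sum_i(\bar f_i(\theta)-y_i)^2+\Omega(\theta).$$
The expectation is over a Gaussian $\tilde V$ as in Algorithm 1.

Call $\tilde V$ *tame* if $\|\tilde V\|_{\rm op}\le3\beta_2$. Call $\Xi_2$ *tame* if each of its rows has norm at most $2/\sqrt{m_2}$. By the standard tails for Gaussian operator norms and $\chi^2$ variables, the three matrices $\tilde V^1,\tilde V^2,\Xi_2$ are all tame except with probability
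$$2e^{-m_2/2}+(m_2+1)e^{-m_3/8}\le\eta^{10}.$$

The *reduced process* starts at $\theta_0=0$ and never stops. Each step draws $i,\tilde V^1,\tilde V^2,\Xi_2$ as in Algorithm 1, conditioned on tameness, and sets
$$\theta^+=\theta-\eta\big[r\nabla\hat f_i(\theta,\tilde V^2)+\nabla\Omega(\theta)+(0,\Xi_2\Pi)\big],\qquad r=2(\hat f_i(\theta,\tilde V^1)-y_i).\tag{5}$$

With $V_j$ the rows of $V$, define the convex set
$$\mathcal D=\{\theta:\ \|\theta\|\le\mu,\ \ \max_j\|V_j\|\le\mu^4/\sqrt{m_2}\}.$$
On $\mathcal D$ we have $\|Q\|_{\rm op}\le3\mu$ and $\rho/4\le\|\phi_i\|\le2\rho$.

**Lemma 3** *Let $\theta\in\mathcal D$ and $\hat g_i=\nabla\Gamma((Q+\tilde V)\phi_i)$. Then*
$$\mathbb E\|\hat g_i-g_i\|^2\approx0,\qquad\bar f_i(\theta)\approx b_\theta(x_i),\qquad\langle\nabla\bar f_i(\theta),\theta\rangle\approx2\bar f_i(\theta).$$
*The reduced process never leaves $\mathcal D$. At every step $|r|\le2\mu^2$, and the bracket in (5) has norm at most $\mathrm{poly}(\mu)$.*

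**Proof.** Put $b=b_\theta(x_i)$. Since $V\phi_i^{(0)}=0$, the preactivation is $z_i+QUh_i+\tilde V\phi_i$. For tame $\tilde V$ we have $\|\tilde V\phi_i\|\le1/2$. So (4) and $V^{(0)T}g_i\approx0$ give
$$\hat g_i\approx g_i,\qquad\hat f_i\approx b+\langle g_i,\tilde V\phi_i\rangle,\qquad\langle\nabla\hat f_i,\theta\rangle=\langle\hat g_i,(V^{(0)}+2V+\tilde V)Uh_i\rangle\approx2b.$$
Taking expectations proves the first claim, because $\mathbb E\tilde V=0$ and, by Cauchy–Schwarz, non-tame matrices contribute negligibly.

The display also shows that $|r-2b|\le2(B+1)$. Hence $|r|\le2\mu^2$ and $2rb\ge-(B+1)^2$. The gradient of $\hat f_i$ is
$$\nabla\hat f_i=\big((Q+\tilde V)^T\hat g_i\,h_i^T,\ \hat g_i(Uh_i)^T\Pi\big),$$
so the bracket in (5) has norm at most $\mathrm{poly}(\mu)$. Its inner product with $\theta$ is at least
$$-(B+1)^2-1+20\|\theta\|^2/\mu-\|\theta\|.$$
If $\|\theta\|\ge\mu/2$, this exceeds $1$, and $\|\theta^+\|^2\le\|\theta\|^2-2\eta+\eta^2\mathrm{poly}(\mu)\le\|\theta\|^2$. Otherwise the step is too short to reach norm $\mu$. Finally,
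$$\|V_j^+\|\le(1-2\eta\psi_2)\|V_j\|+\eta(2\mu^3+2)/\sqrt{m_2}\le\mu^4/\sqrt{m_2}.\qquad\square$$

**Lemma 4** *On $\mathcal D$, the function $L$ and its first three derivatives are bounded by $\mathrm{poly}(m_2)$. For $\theta\in\mathcal D$, the Hessian of $N(\phi)=\mathbb E\,\Gamma((Q+\tilde V)\phi)$ at each $\phi_i$ has negligible operator norm.*

**Proof.** Let $\gamma$ be standard normal with density $p$, and let $\Psi(t)=\mathbb E\sigma(t+\gamma)$, so that $\Psi''=p$. Then
$$N(\phi)=m_2^{-1/2}\sum_ja_j\,s\,\Psi(t_j),\qquad s=\beta_2\|\phi\|/\sqrt{m_2},\qquad t_j=\langle Q_j,\phi\rangle/s.$$
The first claim follows, because $s\ge1/(4\mu\sqrt{m_2})$ at $\phi=\phi_i$, and $\Psi',\Psi'',\Psi'''$ are bounded.

Let $e$ be a unit vector and $e_\perp$ its component orthogonal to $\phi_i$. Differentiating twice gives
$$\partial_e^2N(\phi_i)=\frac1{\beta_2\|\phi_i\|}\sum_ja_j\,p(t_j)\Big(\langle Q_j,e_\perp\rangle^2+\frac{\beta_2^2\|e_\perp\|^2}{m_2}\Big).$$
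Lemma 2(b) and the row bound in $\mathcal D$ give $\|Qe_\perp\|_4^2\le\mathrm{poly}(\mu)/\sqrt{m_2}$. By Cauchy–Schwarz,
$$|\partial_e^2N(\phi_i)|^2\le\frac{\mathrm{poly}(\mu)}{m_2}\sum_jp(t_j)^2.$$
Next, $p(t)^2=(\mathbb E\,\gamma\mathbf 1_{\gamma>|t|})^2\le\mathbb P(\gamma>|t|)$. The $j$th smoothed preactivation takes each sign with probability at least $\mathbb P(\gamma>|t_j|)$, including the sign opposite to its initial one. Therefore $m_2^{-1}\sum_jp(t_j)^2\le\mathbb E\|\hat g_i-g_i\|^2\approx0$. $\square$

## A.4 Existence of a good direction

**Lemma 5** *Assume the hypothesis of Theorem 2(a). Let $\theta\in\mathcal D$ satisfy $L(\theta)\ge\Delta+\frac32\nu$ and $\|\nabla L(\theta)\|\le\mu^{-2}$. Then $\nabla^2L(\theta)$ has a unit eigenvector $v=(v_U,v_V)$ with eigenvalue at most $-1/\mu$ and $\|v_V\|\ge1/\mathrm{poly}(m_2)$.*

**Proof.** Put $r_i=2(\bar f_i-y_i)/n$, $D=\operatorname{diag}(r_i)$, $H=H^\infty$ and $S=\sum_ir_ig_ih_i^T$. By Cauchy–Schwarz,
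$$\Big(\sum_ir_if_i^*\Big)^2\le f^{*T}(G\odot K^\infty)^{-1}f^*\cdot\operatorname{tr}(GDK^\infty D)\le\bar\zeta\,\|H^{1/2}DK^\infty DH^{1/2}\|_{\rm op}\approx\bar\zeta\,\|S\|_{\rm op}^2.$$
For the last step, replacing $K^\infty$ by the Gram matrix of the $g_i$ turns the operator norm into exactly $\|S\|_{\rm op}^2$.

Convexity of the squared loss and Lemma 3 give
$$L\le\Delta+\sum_ir_i(\bar f_i-f_i^*)+\Omega\approx\Delta+\tfrac12\langle\nabla L,\theta\rangle-\sum_ir_if_i^*.$$
Since $\frac12|\langle\nabla L,\theta\rangle|\le\nu/20$, the two displays imply
$$\|S\|_{\rm op}\ge\nu/\bar\zeta^{1/2}=4\sqrt{\psi_1\psi_2}.$$

Choose unit vectors $w\in\mathbb R^{m_2}$ and $w'\in\operatorname{span}(h_i)$ with $\langle w,Sw'\rangle=-\|S\|_{\rm op}$. Since $m_3>3n$, there is a unit vector $e$ orthogonal to all the vectors $\phi_i^{(0)}$, $Uh_i$ and $\nabla N(\phi_i)$. Consider the direction
$$\dot\theta=\big(ew'^T/\sqrt{\psi_1},\ we^T/\sqrt{\psi_2}\big).$$
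With $c_i=\langle w',h_i\rangle$, the preactivation at $\theta+s\dot\theta$ is exactly
$$(Q+\tilde V)\big(\phi_i+sc_ie/\sqrt{\psi_1}\big)+s^2c_iw/\sqrt{\psi_1\psi_2}.$$
At $s=0$, the first derivative of $\bar f_i$ therefore vanishes. By Lemmas 3 and 4, the second derivative is
$$\frac{c_i^2}{\psi_1}\partial_e^2N(\phi_i)+\frac{2c_i\langle\mathbb E\hat g_i,w\rangle}{\sqrt{\psi_1\psi_2}}\approx\frac{2c_i\langle g_i,w\rangle}{\sqrt{\psi_1\psi_2}}.$$
The regularizer contributes $4$, so
$$\nabla^2L[\dot\theta,\dot\theta]\approx4-2\|S\|_{\rm op}/\sqrt{\psi_1\psi_2}\le-4.$$
As $\|\dot\theta\|^2\le\mu$, some unit eigenvector $v$ has eigenvalue at most $-1/\mu$.

The $UU$ block of $\nabla^2L$ is the sum of $2\psi_1I$, a positive semidefinite matrix, and a matrix that is negligible by Lemma 4. So this block is positive semidefinite, and
$$-1/\mu\ge\nabla^2L[v,v]\ge-3\|\nabla^2L\|_{\rm op}\|v_V\|.\qquad\square$$

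## A.5 Convergence

This lemma does not refer to the network.

**Lemma 6** *There is an absolute constant $C'$ with the following property. Let $\Lambda\ge C'$, $\eta\le\Lambda^{-C'}$ and $T\ge\eta^{-2}$. Suppose $L$ and its first three derivatives are bounded by $\Lambda$ on a convex set containing an adapted process*
$$\theta_{t+1}=\theta_t-\eta(\nabla L(\theta_t)+\xi_t+\delta_t).$$
*Suppose $\|\delta_t\|\le\eta$ and $\|\xi_t\|\le\Lambda$, and that the $\xi_t$ are martingale differences with conditional covariance at least a fixed matrix $\Sigma_0$. Then, with probability at least $1-1/\Lambda$, some $\theta_t$ with $t<T$ satisfies both:*

*(i) $\|\nabla L(\theta_t)\|\le1/\Lambda$;*

*(ii) $\nabla^2L(\theta_t)$ has no unit eigenvector $v$ with eigenvalue at most $-1/\Lambda$ and $v^T\Sigma_0v\ge1/\Lambda$.*

**Proof.** Taylor's formula gives
$$\mathbb EL(\theta_{t+1})\le\mathbb EL(\theta_t)-\eta\,\mathbb E\|\nabla L(\theta_t)\|^2+5\Lambda^3\eta^2.$$
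Hence $\sum_{t<T}\mathbb E\|\nabla L(\theta_t)\|^2\le6\Lambda^3\eta T$. Cut time into blocks of $k=\lceil\Lambda^2/\eta\rceil$ steps. Some full block contributes at most $12\Lambda^3\eta k$ to this sum. By Markov's inequality, with probability at least $1-1/\Lambda$ its contribution conditional on the past is at most $\Lambda^5\eta k$.

Condition on such a past and renumber the block to start at $0$. We show that $\theta_0$ satisfies (i) and (ii). For $t\le k$,
$$\mathbb E\|\theta_t-\theta_0\|^2\le3\eta^2\big(\Lambda^5\eta k^2+\Lambda^2k+\eta^2k^2\big)\le\eta\,\mathrm{poly}(\Lambda).\tag{6}$$
Average the inequality $\|\nabla L(\theta_0)\|\le\|\nabla L(\theta_t)\|+\Lambda\|\theta_t-\theta_0\|$ over the block and take expectations. This gives $\|\nabla L(\theta_0)\|\le\sqrt\eta\,\mathrm{poly}(\Lambda)$, proving (i).

Suppose $v$ violates (ii), with eigenvalue $-\lambda$, where $1/\Lambda\le\lambda\le\Lambda$. The coordinate $\chi_t=\langle v,\theta_t-\theta_0\rangle$ obeys
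$$\chi_{t+1}=(1+\eta\lambda)\chi_t-\eta\langle v,\nabla L(\theta_0)+\xi_t\rangle+\eta u_t,\qquad|u_t|\le\Lambda\|\theta_t-\theta_0\|^2+\eta.$$
Put $\alpha=1/(1+\eta\lambda)$, multiply by $\alpha^{t+1}$, and sum. For a nonrandom $M_0$,
$$M:=\eta\sum_{t<k}\alpha^{t+1}\langle v,\xi_t\rangle=M_0-\alpha^k\chi_k+\eta\sum_{t<k}\alpha^{t+1}u_t.$$
Since $\mathbb EM=0$ and $\alpha^k\le e^{-\Lambda/2}$, (6) yields
$$\mathbb E|M|\le2\mathbb E|M-M_0|\le(e^{-\Lambda/2}\sqrt\eta+\eta)\,\mathrm{poly}(\Lambda).$$

On the other hand, the first $\lfloor1/(\eta\Lambda)\rfloor$ weights $\alpha^{t+1}$ are at least $1/e$, so $\mathbb EM^2\ge\eta/\mathrm{poly}(\Lambda)$. Azuma's inequality gives $\mathbb EM^4\le\eta^2\mathrm{poly}(\Lambda)$. By Hölder's inequality,
$$\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge\sqrt\eta/\mathrm{poly}(\Lambda).$$
The two bounds are incompatible when $C'$ is large. $\square$

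## A.6 Coupling PSGD with the reduced process

Here we run PSGD for $T$ steps, ignoring its stopping rule.

**Lemma 7** *The two processes can be coupled so that w.h.p., for all $t\le T$, they have the same $V_t$, $\|W_t\|^2\approx\|U_t\|^2$, and for all unit $x$,*
$$\|\phi_{W_t}(x)-\phi^{(0)}(x)-U_th(x)\|\le\mathrm{poly}(T)\big(E_1(x)+m_1^{-1/8}\big).\tag{7}$$

**Proof.** In both processes, the second layer receives two inputs $\phi^1,\phi^2$ and computes
$$r=2\big(\Gamma((Q+\tilde V^1)\phi^1)-y_i\big),\qquad\hat g=\nabla\Gamma((Q+\tilde V^2)\phi^2),$$
$$q=r(Q+\tilde V^2)^T\hat g,\qquad V^+=(1-2\eta\psi_2)V-\eta\big(r\hat g(\phi^2)^T+\Xi_2\big)\Pi.$$
The inputs are $\phi^k=\phi_{W+\tilde W^k}(x_i)$ for PSGD, and $\phi^1=\phi^2=\phi_i$ for the reduced process. With $\hat J$ the Jacobian of the first layer at weights $W+\tilde W^2$ and input $x_i$, the first layers update by
$$W^+=(1-2\eta\psi_1)W-\eta\hat J^*q-\eta\Xi_1/\sqrt{m_1},\qquad U^+=(1-2\eta\psi_1)U-\eta qh_i^T.$$

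At each step, use the same $i$, draw $\tilde W^1,\tilde W^2,\Xi_1$, and couple the two conditional laws of $(q,V^+)$ maximally. Say the step *succeeds* if these outputs agree and $\|\tilde W^kx_i\|\le2\beta_1$ for $k=1,2$. The latter condition fails with probability at most $2e^{-m_1/2}$. Suppose all steps before $t$ have succeeded.

*The first layers are close.* By Lemma 3, $\|q_s\|\le\mathrm{poly}(\mu)$ for $s<t$. At any weights $W$, the Jacobian of $W\mapsto\phi_W(x)$ has operator norm at most $\sqrt{m_3}$. In the same norm, its distance from $J_x$ is at most
$$\sqrt{m_3}\,\omega(W^{(0)}x)(1+\|Wx\|).\tag{8}$$
The first bound gives $\|W_s\|\le\mathrm{poly}(T)$ for $s\le t$. With $c_s=-\eta(1-2\eta\psi_1)^{t-1-s}$, the second bound and Lemma 2(c) then give
$$\Big\|W_t-\sum_{s<t}c_sJ^*_{x_{i_s}}q_s\Big\|\le\mathrm{poly}(T)m_1^{-1/8},\qquad\text{while}\qquad U_t=\sum_{s<t}c_sq_sh_{i_s}^T.$$
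Recall that $J_xJ_{x_i}^*$ is within $E_1(x)$ of $\langle h(x),h_i\rangle I$. Expanding the squared norms of the two sums gives $\|W_t\|^2\approx\|U_t\|^2$. Applying $J_x$ to the first sum bounds $\|J_xW_t-U_th(x)\|$ by the right side of (7). Integrating (8) bounds $\|\phi_{W_t}(x)-\phi^{(0)}(x)-J_xW_t\|$ in the same way. This proves (7) at time $t$.

In particular, if $\|\tilde W^kx_i\|\le2\beta_1$, then both PSGD inputs at step $t$ are within $\delta=\mathrm{poly}(T)m_1^{-1/8}$ of $\phi_i$.

*Step $t$ is likely to succeed.* We bound the total variation distance between the two laws of $(q,V^+)$. At a cost of $O(\eta^{10})$, we may use unconditioned noise in both processes and disregard non-tame draws. We then match the outputs in three stages.

1. The coordinates of $(Q+\tilde V^1)\phi^1$ are independent Gaussians with standard deviation at least $1/\mathrm{poly}(m_2)$. Their means and standard deviations differ between the processes by at most $3\mu\delta$. So the two values of $r$ can be made equal, except with probability $\mathrm{poly}(m_2)\delta$.

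2. Use the same $\tilde V^2$. A coordinate of $\hat g$ can differ only if its preactivation in the reduced process lies within $4\mu\delta$ of zero. So $\hat g$, and with it $q$, agrees except with probability $\mathrm{poly}(m_2)\delta$.

3. It remains to couple $\Xi_2\Pi$ with a translate of itself by some $Y=Y\Pi$ with $\|Y\|\le2\mu^2\delta$. The matrix $\Xi_2\Pi$ is the projection of a uniform unit vector onto a subspace of codimension $l\ge m_2$. Its density is proportional to $(1-\|\cdot\|^2)_+^{l/2-1}$, which is radially nonincreasing. The total variation distance to its translate is therefore
$$\mathbb P\big(|\langle\Xi_2,Y/\|Y\|\rangle|\le\|Y\|/2\big)\le\sqrt{m_2m_3}\,\|Y\|.$$

Summing over the $T$ steps, the failure probability is at most $\mathrm{poly}(T)m_1^{-1/8}+O(T\eta^{10})=O(1/\mu)$. $\square$

## A.7 Fresh inputs and uniform convergence

In the next lemma the initialization is random again. The reduced process is defined for every initialization, and we read $0/0$ as $0$.

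**Lemma 8** *For the reduced process, w.h.p.*
$$\int\max_{t\le T}\frac{\|V_t\phi^{(0)}(x)\|^2}{\|V_t\|^2}\,d\mathcal P(x)\approx0.$$

**Proof.** Condition on $W^{(0)},W^s,a$. Let $O$ be an orthogonal matrix fixing every $\phi_i^{(0)}$. Multiplying $V^{(0)}$ and every $\tilde V^k$ and $\Xi_2$ on the right by $O$ preserves their joint law, including the conditioning on tameness. By (5), it changes the trajectory to $(O^TU_t,V_tO)$. So $V_t$ has the same law as $V_tO$, and we may take $O$ Haar distributed on the range of $\Pi$. This range has dimension $k\ge m_3/2$.

Fix $x$ and put $Y_t=\|V_t\phi^{(0)}(x)\|^2/(\|V_t\|^2\|\Pi\phi^{(0)}(x)\|^2)$. Replace $V_t$ by $V_tO$ and condition on $V_t$. By the singular value decomposition, $Y_t$ is then zero or a convex combination of squared coordinates of a uniform unit vector $u\in\mathbb R^k$.

The moments of $ku_1^2$ are at most those of a squared standard normal. So Jensen's inequality gives $\mathbb Ee^{kY_t/4}\le\sqrt2$, and hence
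$$\mathbb E\max_{t\le T}Y_t\le\frac4k\log(2T+2)=O(\mu/m_3).$$
Since $\mathbb E\|\phi^{(0)}(x)\|^2=\rho^2/2$, the integral has mean $O(n\mu\rho^2/m_3)$, which is negligible. $\square$

We use the following matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le\ell$ and $\sum_i\mathbb EX_i^2\preceq\mathbf V$. Put $v=\|\mathbf V\|_{\rm op}$. Then, for $t\ge\sqrt v+\ell/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\mathbf V}{v}\exp\Big(\frac{-t^2/2}{v+\ell t/3}\Big).$$

**Lemma 9** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in the unit ball of a separable Hilbert space, and let $\epsilon\in(0,1]$. There is a constant $C'_\epsilon$ such that, with probability at least $0.999$, every $w$ satisfies*
$$\mathbb E\langle w,Z\rangle^2\le\frac{1+\epsilon}n\sum_i\langle w,Z_i\rangle^2+\tau\|w\|^2,\qquad\tau=C'_\epsilon\frac{\log n}n.$$

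**Proof.** The claim is trivial if $\tau\ge1$, so let $\tau<1$. The events for an increasing sequence of subspaces are nested, so it suffices to treat finite dimension.

Put $\Sigma=\mathbb EZZ^T$, $A=(\Sigma+\tau I)^{-1/2}$ and $X_i=A(\Sigma-Z_iZ_i^T)A/n$. Then $X_i\preceq I/n$ and $\sum_i\mathbb EX_i^2\preceq A\Sigma A/(n\tau)$. Raising the top eigenvalue of $A\Sigma A$ to $1$ gives a bound $\mathbf V$ with $v=1/(n\tau)$ and $\operatorname{tr}\mathbf V/v\le1+1/\tau$.

Take $t=\epsilon/(1+\epsilon)$. For large $C'_\epsilon$ the inequality applies, with failure probability at most $8n\exp(-t^2n\tau/4)\le0.001$. Outside this event,
$$\Sigma-\frac1n\sum_iZ_iZ_i^T\preceq t(\Sigma+\tau I),$$
which rearranges to the claim. $\square$

## A.8 Proof of Theorem 2

The events of Lemmas 2, 7 and 8 hold together w.h.p. On them, fix any $t\le T$. The second-layer preactivation of the true network is
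$$z(x)+Q_tU_th(x)+V_t\phi^{(0)}(x)+Q_t\big(\phi_{W_t}(x)-\phi^{(0)}(x)-U_th(x)\big).$$
The last two terms are negligible in $L^2(\mathcal P)$, by Lemma 8 and (7). Since $\Gamma$ is $1$-Lipschitz, applying (4) to the first two terms gives $\|f_{W_t,V_t}-b_{\theta_t}\|_{L^2(\mathcal P)}\approx0$. With Lemmas 3 and 7, we obtain, simultaneously for all $t\le T$,
$$L_1(W_t,V_t)\approx R_n(b_{\theta_t})+\Omega(\theta_t)\approx L(\theta_t),\qquad R(f_{W_t,V_t})\approx R(b_{\theta_t}).\tag{9}$$

**(a)** Given an initialization as in Lemma 2, we apply Lemma 6 to the reduced process with a sufficiently large $\Lambda=\mathrm{poly}(m_2)$. Lemmas 3 and 4 bound the noise and the derivatives.

Without the conditioning on tameness, the bracket in (5) has mean $\nabla L(\theta)$, because $\tilde V^1$ and $\tilde V^2$ are independent. By Cauchy–Schwarz, conditioning changes this mean by at most $\mathrm{poly}(m_2)\eta^5\le\eta$.

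The law of a tame $\Xi_2$ is invariant under sign changes of entries and under permutations of rows and of columns. Its covariance is therefore $I/(m_2m_3)$. It is independent of the other draws, so we may take $v^T\Sigma_0v=\|v_V\|^2/(m_2m_3)$.

Lemmas 5 and 6 now show that w.h.p. some $t<T$ has $L(\theta_t)<\Delta+\frac32\nu$. By (9), $L_1(W_t,V_t)\le\Delta+2\nu$, so PSGD has stopped by time $t$.

**(b)** Let $\theta=(U,V)$ be the reduced iterate when PSGD stops. The stopping rule, (9) and (1) give
$$R_n(b_\theta)+\Omega(\theta)\le\Delta+2\nu+B^2/n\le\min\big\{(1+2\epsilon)\Delta+3B^2/n,\ (3+1/\epsilon)\nu\big\}.$$
Hence
$$\|VU\|\le\frac{\Omega(\theta)}{2\sqrt{\psi_1\psi_2}}\le2(3+1/\epsilon)\,\bar\zeta^{1/2}.$$

The maps $g$ and $h$ do not depend on the sample. Given the initialization, apply Lemma 9 to $Z=(g(x)\otimes h(x),\,y/B)/\sqrt2$. Its exceptional event does not involve $(\Delta,\bar\zeta)$. For $w=\sqrt2\,(VU,-B)$ we have $\langle w,Z\rangle=b_\theta(x)-y$, so
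$$R(b_\theta)\le(1+\epsilon)R_n(b_\theta)+2C'_\epsilon\frac{\log n}n\big(\|VU\|^2+B^2\big).$$
Substituting the two preceding bounds, and using (9) and $B^2\le\bar\zeta$, gives
$$R(f_{W,V})\le(1+\epsilon)(1+2\epsilon)\Delta+C_\epsilon\frac{\bar\zeta\log n}{n}.\qquad\square$$
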